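# The Number of Limits Needed to Solve Quasimonotone Bilevel Split Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when the bilevel split variational inequality problem (BSVIP) with quasimonotone lower-level operators can be solved by a deterministic method that evaluates these operators at points. The Hilbert spaces are separable, the upper-level operator is strongly monotone and uniformly continuous, and both the BSVIP and the dual split problem are assumed to have solutions. For Lipschitz lower-level operators, a convergent method exists if and only if the bounded subsets of the feasible set are relatively compact. If the first lower-level operator is pseudomonotone, the condition is instead that the linear operator maps these subsets to relatively compact sets. When the condition fails, no number of nested limits suffices, even for smooth operators and a fixed accuracy. When it holds but the operators are only uniformly continuous, exactly two nested limits are needed, apart from a degenerate case. For polynomial operators in infinite dimension, the worst case requires one limit in degree one and two limits in degrees two and three, while no number of limits suffices in degree four. The cubic case rests on a demiclosedness principle that needs no weak continuity. These results answer in the negative a question raised by Ofem, Moshokoa, Kekana and Maharaj.

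2020 *Mathematics Subject Classification.* 47J20, 65K15, 03E15.

*Key words and phrases.* bilevel split variational inequality; quasimonotone operator; strong convergence; nested limits; demiclosedness.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $K\subset H_1$ and $Q\subset H_2$ be closed convex sets, and let $B:H_1\to H_2$ be linear and bounded. Given $T:H_1\to H_1$ and $S:H_2\to H_2$, the *split variational inequality problem* of Censor *et al.* [8] asks for a point $u$ of the feasible set $C=K\cap B^{-1}(Q)$ such that

$$\langle Tu,x-u\rangle\ge0\quad\forall x\in K,\qquad \langle SBu,y-Bu\rangle\ge0\quad\forall y\in Q.\tag{1.1}$$

Its solution set is denoted by $\Gamma$. The choice $T=S=0$ gives the split feasibility problem [7]. The *dual* problem asks for $u\in C$ such that

$$\langle Tx,x-u\rangle\ge0\quad\forall x\in K,\qquad \langle Sy,y-Bu\rangle\ge0\quad\forall y\in Q,\tag{1.2}$$

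and its solution set is denoted by $\Gamma^*$. For continuous operators $\Gamma^*\subset\Gamma$. Equality holds for pseudomonotone operators, but may fail for quasimonotone ones [22].

Our subject is the *bilevel split variational inequality problem* (BSVIP) of Anh *et al.* [3]. For a strongly monotone operator $M:H_1\to H_1$, it reads:

$$\text{find }u^*\in\Gamma\text{ such that }\langle Mu^*,u-u^*\rangle\ge0\quad\forall u\in\Gamma.\tag{1.3}$$

Strongly convergent extragradient-type methods for (1.3) are known when $T$ and $S$ are pseudomonotone and Lipschitz continuous [3, 12, 21]; see also [6] for recent methods with monotone operators at both levels. For a single quasimonotone inequality, Liu and Yang [16] obtained weak convergence under hypotheses that include weak sequential continuity, the existence of a dual solution, and finiteness of the set of remaining zeros. The quasimonotone BSVIP was taken up in [17] and by Ofem *et al.* [19]. The latter asked whether an adaptive inertial method can solve (1.3) in infinite dimension with neither pseudomonotonicity nor Lipschitz continuity, and stated an affirmative answer under the condition $\Gamma^*\ne\emptyset$.

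The closest negative results concern speed. Zhang *et al.* [23] ruled out finite-time guarantees on the absolute upper-level error of zero-respecting methods in convex bilevel optimization. Anagnostides *et al.* [2] proved query lower bounds for finding dual solutions. Such bounds leave asymptotic convergence possible. We therefore ask:

*For which sets, linear operators and regularity assumptions does any method at all converge to the solution of the quasimonotone BSVIP? If none does, can a repeated passage to the limit recover the solution?*

We count nested limits as in the theory of the solvability complexity index [5, 11]. We consider deterministic methods based on values of $T$ and $S$ in separable spaces. We assume that $M$ is uniformly continuous, that $\Gamma^*\neq\emptyset$, and that (1.3) has a solution. Our results are the following.

- For Lipschitz quasimonotone $T$ and $S$, a convergent method exists exactly when the bounded subsets of $C$ are relatively compact. For pseudomonotone $T$, it exists exactly when their images under $B$ are relatively compact.
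- If this compactness fails, no finite or transfinite iteration of sequential limits approximates the solution to within a certain fixed error. This remains true for smooth operators with at most one non-dual solution.
- Outside a degenerate case, exactly two limits are needed for uniformly continuous operators when compactness holds, and for weakly sequentially continuous operators when it fails.
- For quasimonotone polynomial operators of degree at most three, weak limits of approximate solutions are solutions, and two limits suffice. On a ball of an infinite-dimensional space, degree two already needs two limits, and no number of limits suffices in degree four.

In particular, the convergence theorem of [19] cannot hold as a statement about (1.3); see Remark 3.2. Our negative results do not concern the different problem in which $\Gamma$ is replaced by $\Gamma^*$.

Several ingredients are classical. These are the coding of closed sets by trees [14], an inseparability theorem of Becker [4], Mosco's stability argument [18], and the fact that non-dual solutions of a quasimonotone inequality are degenerate [10, 22]. It is also known that zero sets of analytic maps on Hilbert spaces can be topologically very general [20]. In finite dimension, a related contrast between degrees three and four occurs for local minima of polynomials [1].

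Section 2 defines the methods considered and collects auxiliary facts. Section 3 presents two algorithms and the classification. Section 4 contains the polynomial examples and an example with a gradient operator. Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $D\subset H$ a nonempty closed convex set. We write $\rightharpoonup$ for weak convergence, $P_D$ for the metric projection, $\overline{\mathrm{co}}$ for the closed convex hull, and $U_R$ for the open ball of radius $R$ about the origin.

For $F:H\to H$, let $VI(D,F)$ and $VI^*(D,F)$ be the solution sets of the variational inequality and of its dual. The residual $r_F(x)=\|x-P_D(x-Fx)\|$ vanishes exactly on $VI(D,F)$.

**Definition 2.1.** An operator $F:H\to H$ is

1. *$\alpha$-strongly monotone*, where $\alpha>0$, if $\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$;
2. *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$;
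3. *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$;
4. *polynomial of degree at most $d$* if $Fx=\sum_{k=0}^dF_k(x,\dots,x)$ with bounded $k$-linear maps $F_k$.

The product of a monotone operator and a nonnegative function is quasimonotone. An operator that is uniformly continuous on bounded sets is bounded on them.

**Lemma 2.1.** [9, 15] *Let $F:H\to H$ be continuous. Then $VI^*(D,F)$ is a closed convex subset of $VI(D,F)$, and the two sets coincide if $F$ is pseudomonotone. If $F$ is strongly monotone, $VI(D,F)$ is a singleton.*

In the next definition, the data $K,Q,B,M$ are fixed and completely known. The pair $(T,S)$ is only known to belong to a class $\mathcal F$, on which (1.3) has a unique solution $u^*(T,S)$.

**Definition 2.2.** A *finite procedure* asks successively for values $Tx$ or $Sy$ and then returns a point of $H_1$. Each question, the decision to stop, and the output are arbitrary functions of the previous answers. The procedure must stop after finitely many questions for every pair in $\mathcal F$.

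Let $\mathcal M_0$ be the set of maps $\mathcal F\to H_1$ given by finite procedures. Let $\mathcal M_{k+1}$ consist of the pointwise weak limits of sequences in $\mathcal M_k$. Let $\mathcal M_\infty$ be the smallest set that contains $\mathcal M_0$ and is closed under pointwise weak limits of sequences.

We say that *$k$ limits suffice* on $\mathcal F$ if $u^*\in\mathcal M_k$. We call the BSVIP *unsolvable* on $\mathcal F$ if there is $\varepsilon>0$ such that every $\Phi\in\mathcal M_\infty$ satisfies $\|\Phi(T,S)-u^*(T,S)\|\ge\varepsilon$ for some $(T,S)\in\mathcal F$.

A deterministic method with finitely many evaluations per iteration defines a sequence in $\mathcal M_0$, whatever line searches, memory or inertial terms it uses. No continuity or measurability is required of its rules. Our negative results allow weak limits, whereas our algorithms converge in norm.

Every map in $\mathcal M_\infty$ is generated, by repeated limits, from countably many finite procedures. Indeed, the maps with this property form a set closed under sequential limits.

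A *tree* is a set of finite sequences of natural numbers, called *nodes*, that contains the empty sequence and is closed under initial segments. We write $|s|$ for the length of a node $s$, and $si$ for its extension by $i$. A *branch* of a tree $\tau$ is a sequence $\beta\in\mathbb N^{\mathbb N}$ all of whose initial segments $\beta|k$ lie in $\tau$. The trees form a compact metrizable space in the product topology. Let $X_0$ be the set of trees with no branch, $X_1$ the set of trees with exactly one branch, and $X=X_0\cup X_1$.

**Lemma 2.2.** [4, 14] *The set $X_1$ is not a Borel subset of the space $X$.*

*Proof.* We recall the argument. Suppose that $X_1=X\cap Y$ for a Borel set $Y$ of trees, and let $A\subset\{0,1\}^{\mathbb N}$ be Borel. By [14, Theorem 13.7], there is a continuous bijection $f$ from a closed set $Z\subset\mathbb N^{\mathbb N}$ onto $A$. The tree

$$\tau_a=\{\emptyset\}\cup\{\beta|k:\ \beta\in Z,\ k\ge1,\ f(\beta)|k=a|k\}$$

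depends continuously on $a$, and its set of branches is $f^{-1}(a)$. Hence $A=\{a:\tau_a\in Y\}$. Thus all Borel subsets of $\{0,1\}^{\mathbb N}$ lie in one level of the Borel hierarchy. This contradicts the strictness of that hierarchy [14, Theorem 22.4]. □

## 3. Main Results

We work under the following conditions.

**Assumption 3.1.**

- $(A_1)$ The spaces $H_1,H_2$ are separable, $K,Q$ are closed and convex, $B$ is bounded and linear, and $C\ne\emptyset$.
- $(A_2)$ The operator $M$ is $\alpha$-strongly monotone and uniformly continuous.
- $(A_3)$ The operators $T$ and $S$ are quasimonotone, and uniformly continuous on bounded sets.
- $(A_4)$ The set $\Gamma^*$ is nonempty, and (1.3) has a solution $u^*$.

The data in $(A_1)$ and $(A_2)$ are fixed. A pair $(T,S)$ satisfying $(A_3)$ and $(A_4)$ is called *admissible*, and every class below consists of admissible pairs. The solution $u^*$ is unique by strong monotonicity.

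We treat three settings together. In each, an operator is called *free* if it is not required to be pseudomonotone, and we define a linear map $L$ and a residual $r$.

| Setting | Required to be pseudomonotone | $L$ | $r$ |
|---|---|---|---|
| $(P_0)$ | $T$ and $S$ | $0$ | $0$ |
| $(P_1)$ | $T$ | $B$ | $r_S$ |
| $(P_2)$ | neither | $I$ | $r_T+r_S\circ B$ |

We call $L$ *compact on $C$* if it maps bounded subsets of $C$ to relatively compact sets.

Fix dense sequences $\{k_i\}$, $\{q_i\}$, $\{x_i\}$ in $K$, $Q$, $C$, respectively. Let $C_n$ be the set of $x\in C$ such that

$$\langle Tk_i,x-k_i\rangle<\frac1n,\qquad\langle Sq_i,Bx-q_i\rangle<\frac1n\qquad(i\le n),$$

where the inequalities involving a free operator are omitted. By Lemma 2.1, $\Gamma\subset C_n$. By the same lemma and continuity,

$$z_j\in C_{n_j},\quad n_j\to\infty,\quad z_j\rightharpoonup z,\quad r(Lz)=0\quad\Longrightarrow\quad z\in\Gamma.\tag{3.1}$$

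For a nonempty set $A\subset H_1$, let $\sigma(A)$ be the unique point of $VI(\overline{\mathrm{co}}\,A,M)$. Note that $u^*=\sigma(\Gamma)$. Strong monotonicity gives

$$\alpha\|\sigma(A)-z\|\le\|Mz\|\qquad\forall z\in A.\tag{3.2}$$

Let $R(A)$ be the least positive integer $R$ with $A\cap U_R\neq\emptyset$, and put

$$\Psi(R)=R+1+\frac1\alpha\sup_{\|z\|\le R}\|Mz\|,\qquad \Sigma(A)=\sigma\big(A\cap U_{\Psi(R(A))}\big),\qquad\Sigma(\emptyset)=0.$$

**Algorithm 3.1.** *One limit, for $L$ compact on $C$.*

**Step 1:** Take a finite $2^{-n}$-net $N_n\subset L(C\cap U_n)$ of the set $L(C\cap U_n)$, and evaluate $r$ on it.

**Step 2:** Form
$$A_n=\{x\in C_n:\ \|Lx-y\|\le2^{-n}\text{ for some }y\in N_n\text{ with }r(y)\le1/n\}.$$

**Step 3:** Return $u_n=\Sigma(A_n)$.

**Algorithm 3.2.** *Two limits.*

**Step 1:** Form $A_{m,n}=\{x_i:\ i\le n,\ x_i\in C_m,\ r(Lx_i)<1/m\}$.

**Step 2:** Return $u_{m,n}=\Sigma(A_{m,n})$.

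**Remark 3.1.** Each output requires finitely many values of $T$ and $S$, and $\Sigma$ involves only the known data. No continuity constant of $T$ or $S$ is used. Both algorithms search exhaustively, and we do not claim that they are efficient. Remark 3.2 shows that a convergent method cannot avoid such a search.

**Lemma 3.1.** *Let $A_n\subset H_1$.*

(i) *If the sets $A_n$ increase and have a nonempty union $A$, then $\Sigma(A_n)\to\Sigma(A)$.*

(ii) *Suppose that $\operatorname{dist}(u^*,A_n)\to0$, and that every weak limit of points $z_j\in A_{n_j}$ with $n_j\to\infty$ lies in $\Gamma$. Then $\Sigma(A_n)\to u^*$.*

*Proof.* Let $Y_n$ be nonempty subsets of a fixed ball. Suppose that $w_n\in\overline{\mathrm{co}}\,Y_n$, $w_n\to u$, and

$$\liminf_{n\to\infty}\ \inf_{z\in Y_n}\langle Mu,z-u\rangle\ge0.\tag{3.3}$$

For $v_n=\sigma(Y_n)$ we have

$$\alpha\|w_n-v_n\|^2\le\langle Mw_n,w_n-v_n\rangle=-\langle Mu,v_n-u\rangle+o(1).$$

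The infimum in (3.3) is unchanged on passing to $\overline{\mathrm{co}}\,Y_n$. Hence $\sigma(Y_n)\to u$.

(i) Eventually $R(A_n)=R(A)=:R$. Apply this observation to $Y_n=A_n\cap U_{\Psi(R)}$ and $u=\Sigma(A)$.

(ii) The integers $R(A_n)$ are eventually defined and bounded, so it suffices to treat a subsequence on which $R(A_n)=R$ is constant. By weak compactness, $\Gamma$ contains a point of norm at most $R$. Thus $\|u^*\|<\Psi(R)$ by (3.2), and $u^*$ is a limit of points of $Y_n=A_n\cap U_{\Psi(R)}$. If (3.3) failed for $u=u^*$, a weak limit would give $z\in\Gamma$ with $\langle Mu^*,z-u^*\rangle<0$, contrary to (1.3). □

**Lemma 3.2.** (i) *Let $L$ be compact on $C$. If the free operators are Hölder continuous on bounded sets, or if $L$ is constant on $C$, then Algorithm 3.1 satisfies $u_n\to u^*$.*

(ii) *Suppose that*

$$z_j\in C,\quad z_j\rightharpoonup z,\quad r(Lz_j)\to0\quad\Longrightarrow\quad r(Lz)=0.\tag{3.4}$$

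*Then Algorithm 3.2 satisfies $\lim_{m\to\infty}\lim_{n\to\infty}u_{m,n}=u^*$, both limits being strong.*

*Proof.* (i) For large $n$, some $y\in N_n$ lies within $2^{-n}$ of $Lu^*$. Since $r(Lu^*)=0$, we have $r(y)\le c\,2^{-\nu n}$ with $c,\nu>0$ independent of $n$. Hence $u^*\in A_n$ eventually.

If $z_j\in A_{n_j}$, $n_j\to\infty$ and $z_j\rightharpoonup z$, compactness gives $Lz_j\to Lz$. The corresponding net points also tend to $Lz$, so $r(Lz)=0$. Now use (3.1) and Lemma 3.1(ii).

(ii) The set $A'_m=\bigcup_nA_{m,n}$ is dense in $\{x\in C_m:r(Lx)<1/m\}$, which is open in $C$ and contains $u^*$. Lemma 3.1(i) gives $u_{m,n}\to\Sigma(A'_m)$. By (3.4) and (3.1), Lemma 3.1(ii) applies to the sets $A'_m$. □

We next establish (3.4) in two situations without compactness.

**Lemma 3.3.** *Let $F:H\to H$ be quasimonotone, continuous and bounded on bounded sets. Suppose that $z_j\in D$, $r_F(z_j)\to0$ and $z_j\rightharpoonup z\notin VI^*(D,F)$. Then $Fz_j\to0$. Moreover, there are $w\in D$, $\eta>0$ and a bounded convex set $W$, containing $z_j$ for all large $j$, such that*

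$$\eta\|Fx\|\le\langle Fx,x-w\rangle\qquad\text{whenever }\operatorname{dist}(x,W)\le\eta.\tag{3.5}$$

*Proof.* Choose $w\in D$ with $2c:=\langle Fw,z-w\rangle>0$, and put

$$W=\{x\in H:\ \|x-w\|\le\sup\nolimits_j\|z_j-w\|,\ \langle Fw,x-w\rangle\ge c\}.$$

By continuity at $w$, there is $\eta>0$ such that $\langle Fw',x-w'\rangle>0$ whenever $\|w'-w\|\le\eta$ and $\operatorname{dist}(x,W)\le\eta$. Quasimonotonicity gives $\langle Fx,x-w'\rangle\ge0$. Minimizing over $w'$ proves (3.5).

With $y_j=P_D(z_j-Fz_j)$, the projection inequality gives $\langle Fz_j,y_j-w\rangle\le\langle z_j-y_j,y_j-w\rangle$. Hence, for large $j$,

$$\eta\|Fz_j\|\le\langle Fz_j,z_j-w\rangle\le r_F(z_j)\big(\|Fz_j\|+\|y_j-w\|\big)\to0.\qquad\square$$

**Lemma 3.4** (Demiclosedness). *Let $F$ be as in Lemma 3.3, and assume that $F$ is either weakly sequentially continuous or polynomial of degree at most three. If $z_j\in D$, $z_j\rightharpoonup z$ and $r_F(z_j)\to0$, then $z\in VI(D,F)$.*

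*Proof.* We may assume that $z\notin VI^*(D,F)$, and it suffices to prove that $Fz=0$. By Lemma 3.3, $Fz_j\to0$. This settles the weakly continuous case, which is well known (cf. [16]).

Let $F$ have degree at most three. Take $w,\eta,W$ from Lemma 3.3 and put $\varphi(x)=\langle Fx,x-w\rangle$. For $x\in W$ and $\|h\|\le\eta$, (3.5) and Taylor's formula give

$$\eta\|F(x+h)\|\le\varphi(x+h)+\varphi(x-h)\le2\varphi(x)+c_1\|h\|^2.$$

Expanding $F(x+h)$, we obtain $\|F'(x)h\|\le c_2(\|Fx\|+\|h\|^2)$. The constants do not depend on $x$ or $h$. Therefore

$$\|F'(x)\|\le c_2\big(\|Fx\|/t+t\big),\qquad x\in W,\quad0<t\le\eta.$$

So, along any sequence in $W$ on which $F$ tends to zero, $F'$ tends to zero as well.

The restriction of $F$ to a segment is a cubic. By Hermite's formula, it is bounded by a constant times the norms of its values and derivatives at the endpoints. Consequently, if $a_j,b_j\in W$, $Fa_j\to0$ and $Fb_j\to0$, then $\sup_{[a_j,b_j]}\|F\|\to0$. Since $W$ is convex, we can apply this twice to get

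$$\varepsilon_n:=\sup\big\{\|Fx\|:\ x\in\mathrm{co}\{z_i,z_j,z_k\},\ i,j,k\ge n\big\}\to0.$$

Let $\widehat F$ be the symmetric map, affine in each of its three arguments, with $\widehat F(x,x,x)=Fx$. Polarizing the homogeneous cubic $(x,t)\mapsto t^3F(x/t)$ gives

$$6\widehat F(a,b,c)=27F\big(\tfrac{a+b+c}3\big)-8\Big[F\big(\tfrac{a+b}2\big)+F\big(\tfrac{b+c}2\big)+F\big(\tfrac{a+c}2\big)\Big]+Fa+Fb+Fc.$$

Hence $\|\widehat F(z_i,z_j,z_k)\|\le9\varepsilon_n$ for $i,j,k\ge n$. Every finite convex combination $x=\sum_{i\ge n}\lambda_iz_i$ therefore satisfies

$$\|Fx\|=\Big\|\sum_{i,j,k}\lambda_i\lambda_j\lambda_k\widehat F(z_i,z_j,z_k)\Big\|\le9\varepsilon_n.$$

By Mazur's lemma, $z$ is a strong limit of such combinations. Thus $\|Fz\|\le9\varepsilon_n$ for every $n$, and $Fz=0$. □

We turn to the lower bounds. Consider $(P_1)$ or $(P_2)$, suppose that $L$ is not constant on $C$, and let $H$ be the target space of $L$. Put $a=\sigma(C)$ and choose $p\in C$ with $q:=Lp\ne La$. By separability, there is a compact self-adjoint operator $J$ on $H$ with $\langle Jy,y\rangle>0$ for $y\ne0$. The operator

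$$Gy=\frac{J(y-q)}{\sqrt{1+\|J(y-q)\|^2}}$$

is weakly sequentially continuous and smooth, and it is bounded together with each of its derivatives. For a bounded uniformly continuous function $g:H\to[0,\infty)$, define the pair

$$\Pi(g)=(0,\,gG)\quad\text{in }(P_1),\qquad\Pi(g)=(gG,\,0)\quad\text{in }(P_2).$$

**Lemma 3.5.** *There is a bounded closed convex set $E\subset H$, with more than one point and with $q\notin E$, that has the following properties.*

(i) *If $L$ is not compact on $C$, then $E$ is not compact.*

(ii) *If $g$ has no zero, then $\Pi(g)$ is admissible and $Lu^*=q$.*

(iii) *If $g$ has exactly one zero $y$, and $y\in E$, then $\Pi(g)$ is admissible and $Lu^*=y$.*

*Proof.* Let $\Delta=\|q-La\|$ and $0<t\le\Delta/(2\|L\|)$. Put

$$E=\big\{\tfrac12(q+La'):\ a'\in C,\ \|a'-a\|\le t\big\}.$$

This set is convex and weakly compact. It omits $q$, since $\|La'-q\|\ge\Delta/2$. Taking $a'\in[a,p]$ shows that it has more than one point. Every bounded subset of $C$ is carried into $\{a'\in C:\|a'-a\|\le t\}$ by a homothety with center $a$, which proves (i).

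The operator $gG$ is quasimonotone and uniformly continuous, and $\langle Gy,y-q\rangle>0$ for $y\ne q$. So $q$ is a dual solution for $gG$, and the other solutions are the feasible zeros of $g$. Writing $C[y]=\{x\in C:Lx=y\}$, we get

$$\emptyset\ne C[q]\subset\Gamma^*,\qquad\Gamma=C[q]\cup\bigcup_{g(y)=0}C[y].$$

This proves (ii), with $u^*=\sigma(C[q])$.

For (iii), write $y=\frac12(q+La')$ and let $u=\sigma(C[y])$. Since $\frac12(p+a')\in C[y]$, (3.2) bounds $\|u\|$. Hence $\|Mu\|\le\kappa$ with $\kappa$ independent of $y$ and $t$. Also $\|L\|\,\|u-a\|\ge\|y-La\|\ge\Delta/4$.

For $x\in C[q]$ we have $\frac12(x+a')\in C[y]$. Using this and $\langle Ma,u-a\rangle\ge0$, we obtain

$$\langle Mu,x-u\rangle\ge\langle Mu,u-a'\rangle\ge\alpha\|u-a\|^2-\kappa t\ge\frac{\alpha\Delta^2}{16\|L\|^2}-\kappa t.$$

Fix $t$ so small that the right side is nonnegative. Then $u$ solves (1.3) on $\Gamma=C[q]\cup C[y]$. □

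By the separation theorem, we may fix $v\in H$ and $\gamma\in\mathbb R$ with

$$\langle v,q\rangle>\gamma>\sup_{y\in E}\langle v,y\rangle.\tag{3.6}$$

We shall also use the following property of any noncompact bounded closed convex set $E$. Choose $\delta>0$ and points $b_1,b_2,\ldots\in E$ at mutual distances at least $\delta$. Put $d=\operatorname{diam}E$, $\theta=\delta/(8d)\le1/8$ and $\rho_k=2d\theta^{k+1}$. For $y\in E$ and $k\ge1$, the points $y^i=y+\theta^k(b_i-y)$ satisfy

$$y^i\in E,\qquad\|y^i-y\|\le\rho_{k-1}/2,\qquad\|y^i-y^j\|\ge4\rho_k\quad(i\ne j).\tag{3.7}$$

**Lemma 3.6.** *One limit does not suffice on the class of pairs whose operators are uniformly continuous on the whole space and weakly sequentially continuous. If $L$ is not compact on $C$, the same holds for the Lipschitz pairs in this class.*

*Proof.* Suppose that finite procedures $\Phi_n$ converge weakly to $u^*$ on the class. If $E$ is not compact, take $\rho_k$ as above and put $c_k=2^{-k}\rho_k$. Otherwise put $\rho_0=1$ and $c_k=2^{-k}$, and choose the other radii during the construction. Fix $y_0\in E$.

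We construct Lipschitz, weakly continuous functions $\psi_k:H\to[0,1]$, and write

$$g_k=\sum_{1\le j\le k}c_j\psi_j+\sum_{j>k}c_j>0.$$

Suppose that $g_{k-1}$ is known. By Lemma 3.5(ii), there is $n_k\ge k$ with

$$\big\langle v,L\Phi_{n_k}(\Pi(g_{k-1}))\big\rangle>\gamma.\tag{3.8}$$

Let $V_k$ be the finite set of points at which the nonzero operator was evaluated in this run or in the $k-1$ runs selected earlier. Choose $y_k\in E$ so that

$$\|y_k-y_{k-1}\|\le\rho_{k-1}/2,\qquad\operatorname{dist}(y_k,V_k)\ge2\rho_k,\qquad0<\rho_k\le\rho_{k-1}/2.$$

In the noncompact case this is possible by (3.7), since an open ball of radius $2\rho_k$ contains at most one of the points $y^i$. In the compact case, $E$ has no isolated point, so we choose $y_k\notin V_k$ first and then a small $\rho_k$.

Let $P_k$ be the orthogonal projection onto the span of $V_k-y_k$ and the first $k$ terms of a fixed dense sequence in $H$. Define

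$$\psi_k(y)=\min\Big\{1,\ \max\big\{0,\ \|P_k(y-y_k)\|/\rho_k-1\big\}\Big\}.$$

Then $\psi_k=1$ on $V_k$.

The function $g=\sum_{k\ge1}c_k\psi_k$ is bounded, uniformly continuous and weakly continuous. In the noncompact case it is $1$-Lipschitz. The points $y_k$ converge to some $y_\infty\in E$ with $\|y_\infty-y_k\|\le\rho_k$, so $g(y_\infty)=0$. Conversely, $g(y)=0$ implies $\|P_k(y-y_\infty)\|\le2\rho_k$ for all $k$, whence $y=y_\infty$. By Lemma 3.5(iii), $\Pi(g)$ belongs to the class and its solution satisfies $\langle v,Lu^*\rangle<\gamma$.

However, $g=g_{k-1}$ on $V_k$. Thus $\Phi_{n_k}$ receives the same answers for $\Pi(g)$ as for $\Pi(g_{k-1})$, and (3.8) holds for $\Pi(g)$ and every $k$. This contradicts weak convergence to $u^*$. □

Consider now admissible pairs $\Pi_\tau$ indexed by $\tau\in X$, with solutions $u^*_\tau$. Call a function on $X$ *elementary* if it takes countably many values, each on a Borel subset of $X$.

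**Lemma 3.7.** *Suppose that, for some unit vector $e$, some $c\in\mathbb R$ and some $\varepsilon>0$,*

$$\langle e,u^*_\tau\rangle\ge c+\varepsilon\quad(\tau\in X_0),\qquad\langle e,u^*_\tau\rangle\le c-\varepsilon\quad(\tau\in X_1).$$

*Let $\Phi$ be generated from finite procedures that, on these pairs, ask only questions whose answers are elementary functions of $\tau$. Then $\|\Phi(\Pi_\tau)-u^*_\tau\|\ge\varepsilon$ for some $\tau\in X$.*

*Proof.* By induction on the number of questions, each procedure has countably many possible lists of answers, and each list occurs on a Borel subset of $X$. Its output is therefore elementary. Real Borel functions are closed under pointwise limits, so $\tau\mapsto\langle e,\Phi(\Pi_\tau)\rangle$ is Borel on $X$. If the conclusion failed, this function would be less than $c$ exactly on $X_1$, contrary to Lemma 2.2. □

**Lemma 3.8.** *Let $E$ be a noncompact bounded closed convex subset of a Hilbert space $H$, with diameter $d$. There are $C^\infty$ functions $g_\tau:H\to[0,1]$, $\tau\in X$, such that:*

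(i) *each derivative of $g_\tau$ is bounded uniformly in $\tau$, and $g_\tau$ is constant on $\{y:\operatorname{dist}(y,E)>d/4\}$;*

(ii) *$g_\tau$ has no zero if $\tau\in X_0$, and has exactly one zero, which lies in $E$, if $\tau\in X_1$;*

(iii) *for each $y$, the function $\tau\mapsto(g_\tau(y),\nabla g_\tau(y))$ is elementary.*

*Proof.* Fix $y_\emptyset\in E$ and define $y_{si}=y_s+\theta^{|s|+1}(b_i-y_s)$. Let $O_s$ be the open ball of radius $2\rho_{|s|}$ about $y_s$. By (3.7), the balls $O_{si}$, $i\in\mathbb N$, are disjoint and lie within distance $\rho_{|s|}$ of $y_s$. Hence the nodes $s$ with $y\in O_s$ form a chain, for each $y$.

Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$\phi_s(y)=\chi\big(\|y-y_s\|^2/\rho_{|s|}^2\big),\qquad g_\tau=\sum_{k\ge1}2^{-k^2}\Big(1-\sum_{s\in\tau,\ |s|=k}\phi_s\Big).$$

At level $k$ the supports are uniformly separated. So the inner sum is smooth, takes values in $[0,1]$, and has $m$-th derivative bounded by a constant times $\rho_k^{-m}$. Since $\sum_k2^{-k^2}\rho_k^{-m}<\infty$ and $\rho_0\le d/4$, (i) follows.

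We have $g_\tau(y)=0$ exactly when every level contains a node $s\in\tau$ with $\phi_s(y)=1$. Such nodes form a branch $\beta$, and then $y=y_\beta:=\lim_ky_{\beta|k}\in E$. Conversely, $\|y_\beta-y_{\beta|k}\|\le\rho_k$, so every branch gives a zero. This proves (ii).

The value and gradient at $y$ depend only on the intersection of $\tau$ with the chain $\{s:y\in O_s\}$. This intersection is an initial segment of the chain. There are countably many such segments, and each occurs on a closed set of trees. This proves (iii). □

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Consider $(P_1)$ or $(P_2)$, and let $L$ be nonconstant on $C$.*

(a) *Let $L$ be compact on $C$. If the free operators are Hölder continuous on bounded sets, Algorithm 3.1 converges strongly to the solution of the BSVIP (1.3). On the class of all admissible pairs, two limits suffice and one does not. One limit also fails on the subclass of pairs that are uniformly continuous on the whole space.*

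(b) *Let $L$ not be compact on $C$. On the class of pairs whose free operators are weakly sequentially continuous, two limits suffice and one does not. The same holds for the Lipschitz pairs in this class.*

(c) *Let $L$ not be compact on $C$. Then the BSVIP is unsolvable on the class of Lipschitz pairs. This remains true if one operator is zero and the other is $C^\infty$, is bounded together with each derivative, and has at most one non-dual solution.*

*Proof.* (a) The first assertion is Lemma 3.2(i). If $z_j\in C$ and $z_j\rightharpoonup z$, then $Lz_j\to Lz$, so (3.4) follows from the continuity of $r$. Thus two limits suffice by Lemma 3.2(ii). One does not, by Lemma 3.6.

(b) Lemma 3.4, applied to each free operator, gives (3.4). Now use Lemmas 3.2(ii) and 3.6.

(c) The set $E$ of Lemma 3.5 is not compact. Take $g_\tau$ from Lemma 3.8 and put $\Pi_\tau=\Pi(g_\tau)$. These pairs are admissible and have the stated properties. We have $Lu^*_\tau=q$ on $X_0$ and $Lu^*_\tau\in E$ on $X_1$. By (3.6), the inequalities of Lemma 3.7 hold with $e=L^*v/\|L^*v\|$ and some $\varepsilon>0$. By Lemma 3.8(iii), every question has an elementary answer. Hence Lemma 3.7 applies to every $\Phi\in\mathcal M_\infty$. □

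If $L$ is constant on $C$, as in $(P_0)$, then Algorithm 3.1 converges for every admissible pair by Lemma 3.2(i). We thus obtain the following criterion.

**Corollary 3.1.** *In each setting, a method converging weakly to $u^*$ for all admissible Lipschitz pairs exists if and only if $L$ is compact on $C$. In that case a strongly convergent method exists. If $C$ has interior points, the condition means that $B$ is a compact operator in $(P_1)$, and that $\dim H_1<\infty$ in $(P_2)$.*

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and let $\mathcal F_d$ be the class of admissible pairs of polynomial operators of degree at most $d$.*

(a) *One limit suffices on $\mathcal F_1$, and two limits suffice on $\mathcal F_3$. The limits can be taken in norm.*

(b) *Let $H_1=H_2=Q$ be infinite-dimensional, let $B=M=I$, and let $K$ be the closed unit ball centered at a unit vector. Then one limit does not suffice on $\mathcal F_2$, and the BSVIP is unsolvable on $\mathcal F_4$.*

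*Proof.* (a) An affine operator $F$ that is quasimonotone on the whole space is monotone. Otherwise, for some $h$, the function $t\mapsto\langle F(th),h\rangle$ would pass from positive to negative values. So $\mathcal F_1$ falls under $(P_0)$. For $\mathcal F_3$, use Lemmas 3.4 and 3.2(ii) in the setting $(P_2)$.

(b) This is proved in Examples 4.1 and 4.2 below. □

**Remark 3.2.** (1) If $B\ne0$, the pairs in Lemma 3.6 satisfy hypotheses $(A_1)$–$(A_6)$ of [19], with quasimonotonicity understood in the standard sense used in the proofs there. The algorithm of [19] makes finitely many evaluations per iteration. Hence [19, Theorem 3.1] fails as a statement about (1.3), already for $H_1=H_2=\mathbb R$, and no change of step sizes or inertial terms can repair it. Its proof takes the solution in $\Gamma^*$, whereas the solution of (1.3) may lie in $\Gamma\setminus\Gamma^*$.

(2) Let $L$ be nonconstant on $C$, and let a method converge to $u^*$ for all admissible Lipschitz pairs. When it is run on the pseudomonotone pair $\Pi(1)$, the closure of its evaluation points must contain $E$. Otherwise it never evaluates within some distance $t>0$ of a point $y\in E$. It then runs identically on $\Pi(g)$ with $g=\min\{1,\|\cdot-y\|/t\}$, although the two solutions differ by Lemma 3.5.

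## 4. Examples

In this section, $H=H_1=H_2=Q$ is separable and infinite-dimensional, $e$ is a unit vector, $B=I$ and $S=0$.

In the first two examples, $M=I$, $K=\{x:\|x-e\|\le1\}$ and $Tx=-g(x)e$, where $g\ge0$ is a polynomial. Then $T$ is quasimonotone, $2e\in\Gamma^*$, and $\Gamma=\{2e\}\cup Z$ with $Z=K\cap g^{-1}(0)$. Moreover,

$$\langle x,2e-x\rangle=1-\|x-e\|^2\ge0\qquad\forall x\in K.$$

So $u^*=2e$ if $Z$ is empty, and $u^*=P_Z(0)$ if $Z$ is nonempty and convex. For degrees up to four, dividing $T$ by $(1+\|x\|^2)^2$ makes it globally Lipschitz. This changes neither the solutions nor the information contained in its values.

**Example 4.1** (Degree two). Suppose that finite procedures $\Phi_n$ converge weakly to $u^*$ on $\mathcal F_2$. We choose orthonormal vectors $a_1,a_2,\ldots$ successively and put

$$g_k(x)=\sum_{1\le j\le k}\big(\langle a_j,x\rangle-2^{-j}\big)^2+\sum_{j>k}4^{-j}>0.$$

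The solution for $g_{k-1}$ is $2e$. So there is $n_k\ge k$ such that the output $u$ of $\Phi_{n_k}$ for $g_{k-1}$ satisfies $\langle e,u\rangle>3/2$. Choose $a_k$ orthogonal to $e$, to the earlier $a_j$, and to all evaluation points of the $k$ runs selected so far.

The quadratic polynomial $g(x)=\sum_{j\ge1}(\langle a_j,x\rangle-2^{-j})^2$ agrees with $g_{k-1}$ at the evaluation points of the $k$-th run. Hence every $\Phi_{n_k}$ returns the same output for $g$ as for $g_{k-1}$. But the set $Z$ for $g$ is convex and contains $e+\sum_j2^{-j}a_j$. Thus $\|u^*\|\le2/\sqrt3<3/2$, a contradiction.

**Example 4.2** (Degree four). Let $\{e_s\}$ be an orthonormal basis of $H$ indexed by all nodes, with $e_\emptyset=e$, and write $x_s=\langle x,e_s\rangle$. For $\tau\in X$, define

$$g_\tau(x)=(x_\emptyset-1)^2+\sum_sx_s^2\big(x_s-2^{-|s|}\mathbf 1_\tau(s)\big)^2+\sum_s\Big(x_s^2-4\sum_ix_{si}^2\Big)^2.$$

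Each series is the squared norm of a continuous quadratic map into $\ell_2$, so $g_\tau$ is a polynomial of degree four.

At a zero of $g_\tau$ we have $x_\emptyset=1$, and every nonzero coordinate satisfies $x_s=2^{-|s|}$ and $s\in\tau$. By the last sum, a node with a nonzero coordinate has exactly one child with a nonzero coordinate, and any other node has none. The zeros are therefore exactly the points

$$\sum_{k\ge0}2^{-k}e_{\beta|k},\qquad\beta\text{ a branch of }\tau,$$

all of which lie in $K$. Thus $\langle e,u^*_\tau\rangle=2$ on $X_0$ and $\langle e,u^*_\tau\rangle=1$ on $X_1$.

Let $\Phi\in\mathcal M_\infty$, and fix countably many procedures that generate it. We choose the basis so that, on these pairs, they evaluate $T$ only at finitely supported points. Enumerate the nodes, starting with $\emptyset$, and assign their basis vectors in this order by the Gram–Schmidt process, starting with $e$. The input vectors are a dense sequence of $H$ and the evaluation points of the procedures, listed as follows.

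Begin with the first question of each procedure. Once its point $x$ has been processed, $x$ lies in the span of the basis vectors already assigned. Then $g_\tau(x)$ depends only on finitely many values $\mathbf 1_\tau(s)$, and not on later choices of basis vectors. So the question has finitely many possible answers; a question about $S$ has only the answer $0$. For each answer, add the next question of the procedure, if there is one, and treat it in the same way. Interleave these countably many tasks so that each is eventually processed.

We obtain an orthonormal basis for which every question asked has an elementary answer. By Lemma 3.7, $\Phi$ has an error of at least $1/2$ on some pair in $\mathcal F_4$.

**Example 4.3** (Gradient operators). Let $K=H$ and $Mx=x-2e$. We show that the BSVIP is unsolvable even when $T$ is the gradient of a $C^\infty$ quasiconvex function and is Lipschitz on bounded sets.

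Apply Lemma 3.8 in $e^\perp$ to a closed ball $E$ of radius $1/8$ whose center has norm $3/8$. Put $h(x)=\lambda g_\tau(P_{e^\perp}x)$, where $\lambda>0$ is independent of $\tau$ and so small that $\|\nabla h\|\le1/10$ and $\|\nabla^2h\|\le1/10$. Since $h$ is constant for $\|x\|<3/16$, we have $\|\nabla h(x)\|\le\|x\|$. Define

$$m=\|x\|^2-1,\qquad w=3m^2+h^2,\qquad f=m^3+mh^2,$$

and note that $2|m|h\le w$.

Along a line with unit speed,

$$f'=wm'+2mhh',\qquad f''=2w+6m(m')^2+4hh'm'+2m(h')^2+2mhh''.$$

Since $h\ge0$ on the whole line and $|h''|\le1/10$, Taylor's formula gives $(h')^2\le h/5$. At a point where $f'=0$ and $w>0$, we have $|m'|\le|h'|$, and so

$$f''\ge2w-\tfrac1{10}\big(18|m|h+8h^2\big)\ge\tfrac3{10}w>0.$$

Suppose that $f$ is not quasiconvex. Then, on some segment, it has an interior maximum exceeding both endpoint values. By the last inequality, $w=0$ at that point, so $m=f=0$ there. The endpoints then have $f<0$, hence $m<0$. This contradicts the convexity of the open unit ball. Thus $f$ is quasiconvex, and $T=\nabla f$ is quasimonotone [13].

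Next, $Tx=2wx+2mh\nabla h(x)$, so $\langle Tx,x\rangle\ge w\|x\|^2$. Hence $0\in\Gamma^*$ and $\Gamma=\{0\}\cup\{x:w(x)=0\}$.

For $\tau\in X_0$, this gives $u^*_\tau=0$. For $\tau\in X_1$, it gives $\Gamma=\{0,z^+,z^-\}$. Here $z^\pm=y\pm te$, the point $y\in E$ is the zero of $g_\tau$, and $t=\sqrt{1-\|y\|^2}\ge\sqrt3/2$. Since

$$\langle Mz^+,0-z^+\rangle=2t-1>0,\qquad\langle Mz^+,z^--z^+\rangle=2t(2-t)>0,$$

we have $u^*_\tau=z^+$. All answers are elementary by Lemma 3.8(iii). Lemma 3.7, applied with the vector $-e$, proves the claim.

Table 1 summarizes the two theorems.

**Table 1.** Number of limits needed under Assumption 3.1. The first four rows concern $(P_1)$ and $(P_2)$ with $L$ nonconstant on $C$. The last three concern the data of Theorem 3.2(b).

| Lower-level operators | Geometry | Limits |
|---|---|---|
| Hölder or Lipschitz | $L$ compact on $C$ | one suffices |
| Uniformly continuous | $L$ compact on $C$ | exactly two |
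| Lipschitz and weakly sequentially continuous | $L$ not compact on $C$ | exactly two |
| Lipschitz, even smooth | $L$ not compact on $C$ | unsolvable |
| Degree at most one | infinite-dimensional ball | one suffices |
| Degree at most two, or at most three | infinite-dimensional ball | exactly two |
| Degree at most four | infinite-dimensional ball | unsolvable |

## 5. Conclusion

We have determined, under Assumption 3.1, when the quasimonotone BSVIP can be solved by a deterministic method from values of its lower-level operators. For Lipschitz operators, the answer is a compactness condition on the feasible set and the linear operator, and it does not depend on the upper-level operator. When the condition holds, replacing Lipschitz continuity by uniform continuity costs exactly one further limit, unless $L$ is constant on $C$. When it fails, no iteration of limits solves the problem.

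Weak sequential continuity, or polynomial degree at most three, restores solvability with two limits, and the degree bound is sharp. Convergence theorems for (1.3) in the noncompact case therefore need a further hypothesis. Smoothness, the existence of a dual solution and finiteness of the set of remaining zeros are not enough.
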